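\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Self-Correcting Combined Elo Ratings: A Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ordinary Elo ratings correct themselves: if results follow the model at some
true ratings, a list that mispredicts a scheduled game is never an equilibrium.
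We determine which rules for combining $n\ge2$ Elo ratings keep this property, on
every finite field and schedule, when results of combined contests are fed back
to the components. Among continuous, strictly increasing rules that preserve
uniform profiles, they are exactly the weighted power means of Elo strengths.
The feedback is forced too: up to $K$-factors, each component is credited with
its marginal contribution. No recursion, smoothness, or translation axiom is
assumed. More generally, we characterize the continuous, strictly monotone
contests that can be rated in this way; the random-format lottery is not one of
them. For continuous, bounded, positive feedback and suitably decreasing
$K$-factors there is a dichotomy. Either ratings converge almost surely to
correct predictions on every schedule, or any list, however wrong, can be held
nearly in place with high probability by adding finitely many players and pairing
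adversarially. The same means characterize team ratings with positive feedback
when no solo games are played.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An Elo system consists of a prediction and a rule for repairing it. A player who
is underrated relative to the opposition scores more than predicted and gains
points. If results follow the Elo model, then on no schedule can the ratings be
at rest, on average, while they mispredict a game that is being played.

\citet{Seven2026} asks when several Elo ratings of one player, such as classical,
rapid, and blitz ratings, can be combined into a number that is again an Elo
rating. His axioms are normalization, consistency under grouping, and a
prescribed ratio of marginal contributions. They select the weighted arithmetic
mean of the strengths $10^{R_i/400}$. These axioms concern the formula. They
leave open whether the combined number can be \emph{operated} as a rating. If it
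predicts a contest and the prediction is wrong, how should the component ratings
move, and will they move toward the truth?

This paper derives both the formula and the update from that requirement.
Single-format games are rated in the ordinary way. The result of a combined
contest is shared among the components by a feedback rule, about which nothing is
assumed. The one substantive axiom is \emph{self-correction}: if results are
generated by some true ratings and no rating has an expected change, then every
scheduled event is predicted correctly.

Theorem~\ref{thm:main} shows that a continuous, strictly increasing rule that
preserves uniform profiles admits self-correcting feedback if and only if it is
\[
M_{\theta,\lambda}(R)=\frac1\theta\ln\sum_{i=1}^n\lambda_ie^{\theta R_i}
\]
for some real $\theta$ and positive weights summing to one. The case $\theta=0$
is the weighted average of ratings, and $\theta=(\ln10)/400$ is Seven's rule. Up
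to $K$-factors, component $i$ must receive the share
$\partial_iM_{\theta,\lambda}(R)$ of the points won or lost. Additive structure,
differentiability, and translation equivariance are all conclusions. The
exponent $\theta$ is left free.

The theorem is a case of Theorem~\ref{thm:contest}, which covers every
continuous, strictly monotone contest, whether or not a scalar rating describes
it. For continuous, bounded, positive feedback, Theorem~\ref{thm:dichotomy} shows
that the axiom separates two extremes. When it holds, the random rating process
with suitably decreasing $K$-factors converges from every start. When it fails,
\emph{every} rating list is an equilibrium of some larger field, and an organizer
who knows the true ratings can stabilize it through the pairings alone.
Theorem~\ref{thm:team} gives the characterization for team play with positive
feedback.

Three bodies of earlier work are closest. In the theory of means, the family
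$M_{\theta,\lambda}$ goes back to \citet{Nagumo1930}, who obtained its symmetric
members from recursion and translation equivariance. Our proof ends with the same
functional equation \citep{Aczel1966}, but has to produce its hypotheses. The
idea of extracting additive scales from linear inequalities comes from
measurement theory \citep{Scott1964,KLST1971}.

In team rating, \citet{HWL2006} add strengths. Their likelihood is not concave,
and their general convergence result concerns stationary points. \citet{HLW2008}
and TrueSkill \citep{HMG2007} add ratings instead. \citet{Dehpanah2021} compare
the sum, maximum, and minimum empirically; these correspond to $\theta=0$ and the
limits $\theta\to\pm\infty$. Updating along the likelihood gradient is a familiar
proposal \citep[e.g.,][]{HolyCerny2026}. All these works choose a model and then
study it. We know of no earlier result that identifies all the models and updates
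that are free of false equilibria.

Finally, the dynamics of ordinary Elo are analyzed by \citet{Aldous2017},
\citet{OTZ2024}, and \citet{TWJ2025}, in a setting where the log-loss is convex.
Convexity is lost when $\theta\ne0$. We use the Itakura--Saito divergence between
true and listed values of $e^{\theta r}$ as a potential. Its link with gradient
steps in logarithmic coordinates is known \citep{AmidWarmuth2020}, and using a
sign condition in place of convexity follows the analysis of generalized linear
models \citep{KKKS2011}.

Section~\ref{sec:model} describes the rating system, and
Section~\ref{sec:characterization} proves the characterization.
Section~\ref{sec:properties} treats the random process.
Section~\ref{sec:comparisons} returns to the random-format lottery and Seven's
rule, and Section~\ref{sec:team} turns to teams. Appendix~\ref{app:stable}
constructs stable false equilibria on fixed schedules for smooth,
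translation-equivariant rules outside the family.

\section{The setup}\label{sec:model}

There are $n\ge2$ formats, and a \emph{profile} is a vector $R\in\R^n$. Put
$\beta=(\ln10)/400$, so that the Elo expected score is
$E(a,b)=1/(1+e^{-\beta(a-b)})$. Define
\[
\psi_\theta(x)=\frac{e^{\theta x}-1}{\theta}\quad(\theta\ne0),
\qquad \psi_0(x)=x.
\]
Each $\psi_\theta$ is strictly increasing, and
\begin{equation}\label{eq:shift}
\psi_\theta(x)-\psi_\theta(r)=e^{\theta r}\psi_\theta(x-r).
\end{equation}
Weights $\lambda_i$ are always positive and sum to one. We call
$M=M_{\theta,\lambda}$ a \emph{power mean}, since it is the power mean of order
$\theta/\beta$ on the strength scale. Its marginal contributions
$\partial_iM(R)=\lambda_ie^{\theta(R_i-M(R))}$ sum to one, and substitution gives
\begin{equation}\label{eq:key}
\psi_\theta\bigl(M(X)-M(R)\bigr)=\sum_i\partial_iM(R)\,\psi_\theta(X_i-R_i).
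\end{equation}

Two players may meet in a single-format game or in a \emph{combined contest}. In
the latter, profile $R$ has expected score $P(R,S)$ against profile $S$. If the
first player scores $s\in[0,1]$, the profiles become
\begin{equation}\label{eq:update}
R+K\bigl(s-P(R,S)\bigr)u(R,S),\qquad S-K\bigl(s-P(R,S)\bigr)u(S,R).
\end{equation}
The \emph{feedback} $u:\R^n\times\R^n\to\R^n$ is an arbitrary function. For
contests without draws, \eqref{eq:update} covers every update that depends only
on the two profiles and the result and has mean zero when the prediction is
right: $Ku$ is the increment after a win minus the increment after a loss.

A \emph{field} is a finite set of players. Player $A$ has a listed profile $R^A$,
a true profile $T^A$, and an \emph{error} $\delta^A=T^A-R^A$. Write $\bR$ and
$\bT$ for the two lists. An \emph{event} $e$ is a game in one format, or a
combined contest, between two players $A,B$. Its prediction $p_e(\bR)$ is
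$E(R^A_i,R^B_i)$ or $P(R^A,R^B)$, and its true expected score is $p_e(\bT)$. It
is \emph{mispredicted} if the two differ. The event changes the list by
$K(s-p_e(\bR))g_e(\bR)$. For a game in format $i$, the vector $g_e$ has entries
$1$ at $(A,i)$ and $-1$ at $(B,i)$. For a combined contest, it has the block
$u(R^A,R^B)$ at $A$ and $-u(R^B,R^A)$ at $B$. Other entries are zero. The
expected change per unit of $K$ is
\[
F_e(\bR)=\bigl(p_e(\bT)-p_e(\bR)\bigr)g_e(\bR).
\]
A \emph{schedule} gives the events relative frequencies $w_e\ge0$, not all zero.
The list is an \emph{equilibrium} if $\sum_ew_eF_e(\bR)=0$. The equilibrium is
\emph{false} if some event with $w_e>0$ is mispredicted.

\subsection{Axioms}

\begin{assumption}[Monotone contest]\label{ass:contest}
The function $P:\R^n\times\R^n\to(0,1)$ is continuous, is strictly increasing in
each $R_i$, and satisfies $P(R,S)+P(S,R)=1$.
\end{assumption}

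This assumption is in force throughout. A \emph{combining rule} is a continuous
function $C:\R^n\to\R$, strictly increasing in each coordinate, with
$C(r\one)=r$. It defines the monotone contest $P_C(R,S)=E(C(R),C(S))$.

\begin{assumption}[Self-correction]\label{ass:self}
No field, with any listed and true profiles, has a false equilibrium under any
schedule.
\end{assumption}

When it holds, we call the pair $(P,u)$ \emph{self-correcting}.

\subsection{First consequences}

\begin{lemma}[Positive credit]\label{lem:positive}
If $(P,u)$ is self-correcting, then $u_i(R,S)>0$ for all $i,R,S$.
\end{lemma}

\begin{proof}
Suppose $u_i(R,S)\le0$. Let $\delta_i=1$, let $\delta_j=-\eta\sgn u_j(R,S)$ for
$j\ne i$, and let $\epsilon_j=\eta\sgn u_j(S,R)$ for all $j$. Take players
$A^\pm$ listed at $R$ with errors $\pm\delta$, and $B^\pm$ listed at $S$ with
errors $\pm\epsilon$. For small $\eta>0$, the true score of $A^+$ against $B^+$
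in a combined contest is above the prediction, and that of $A^-$ against $B^-$
is below it. Weight each contest by the reciprocal of its absolute prediction
error. Then $A^\pm$ drifts by $\pm u(R,S)$ and $B^\pm$ by $\mp u(S,R)$.

A format-$j$ game between $A^+$ and $A^-$ moves $A^+$ in the direction
$\sgn\delta_j$ and moves $A^-$ equally in the opposite direction. If
$u_j(R,S)\ne0$, a suitable frequency of this game cancels both drifts in format
$j$. Games between $B^+$ and $B^-$ cancel their drifts likewise. This is a false
equilibrium.
\end{proof}

We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $D$ and $\ell$ be continuous functions on $\R^m$, both strictly
increasing in the first variable. If $D>0$ implies $\ell\ge0$ and $D<0$ implies
$\ell\le0$, then $\sgn D=\sgn\ell$. (Perturb the first variable.)
\item Let $f_i,\tilde f_i$ be continuous and strictly increasing on an open
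interval $I$, with $n\ge2$. If $\sum_if_i(X_i)$ and $\sum_i\tilde f_i(X_i)$ order
$I^n$ in the same way, then $\tilde f_i=\alpha f_i+\gamma_i$ for constants
$\gamma_i$ and a common $\alpha>0$ \citep{Debreu1960,KLST1971}.
\end{enumerate}
A \emph{scale} for $P$ is a family of nondecreasing functions
$f_1,\dots,f_n:\R\to\R$, not all constant, such that $P(X,Y)>1/2$ implies
$\sum_if_i(X_i)\ge\sum_if_i(Y_i)$.

\begin{lemma}[Automatic regularity]\label{lem:scale}
The members of a scale are continuous and strictly increasing, and
$\sum_i(f_i(X_i)-f_i(Y_i))$ has the sign of $P(X,Y)-1/2$. Any two scales are
related as in \textup{(F2)}.
\end{lemma}

\begin{proof}
Fix $i\ne j$, $x<x'$, and $y$. Let $X_i=x'$, $Y_i=x$, $X_j=y-\eta$, and
$Y_j=y+\eta$, with all other coordinates zero. We have $P(X,Y)>1/2$ at $\eta=0$,
and hence for small $\eta>0$. For such $\eta$,
\[
f_j(y+\eta)-f_j(y-\eta)\le f_i(x')-f_i(x).
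\]
Subdividing an interval makes the right side as small as we wish, so $f_j$ is
continuous. If the right side were zero for some $x<x'$, every $f_j$ with
$j\ne i$ would be locally constant, hence constant. Exchanging $i$ and $j$ would
make $f_i$ constant too. Thus every $f_i$ is strictly increasing. The rest
follows from (F1) and (F2).
\end{proof}

\begin{lemma}[A classical functional equation]\label{lem:cauchy}
Let $0<\eta\le\infty$, and let $\varphi$ be continuous and strictly increasing on
$(-2\eta,2\eta)$ with $\varphi(0)=0$. Suppose that
$\varphi(x+r)=\alpha(r)\varphi(x)+\varphi(r)$ for some function $\alpha$ and all
$|x|,|r|<\eta$. Then $\varphi$ is a positive multiple of some $\psi_\theta$ on
$(-\eta,\eta)$.
\end{lemma}

\begin{proof}
Exchanging $x$ and $r$ gives $(\alpha(r)-1)\varphi(x)=(\alpha(x)-1)\varphi(r)$,
so $\alpha=1+\gamma\varphi$ for a constant $\gamma$. If $\gamma=0$, then
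$\varphi$ is additive, hence linear. Otherwise $1+\gamma\varphi$ is continuous,
positive, and turns sums into products, so it equals $e^{\theta x}$.
\end{proof}

\section{Characterization}\label{sec:characterization}

\begin{theorem}[Self-correcting combined ratings]\label{thm:main}
Let $n\ge2$, let $C$ be a combining rule, and let $u$ be any feedback. Then
$(P_C,u)$ is self-correcting if and only if $C=M_{\theta,\lambda}$ for some
$\theta,\lambda$ and
\begin{equation}\label{eq:feedback}
u_i(R,S)=\mu(R,S)\,k_i\,\partial_iC(R)
\end{equation}
for some constants $k_i>0$ and some positive function with $\mu(R,S)=\mu(S,R)$.
If, in addition, $\sum_iu_i\equiv1$ and $\theta\ne0$, then $u(R,S)=\nabla C(R)$.
\end{theorem}

Here $k_i$ is a $K$-factor for the format and $\mu$ is a $K$-factor for the
pairing. We call $u(R,S)=\nabla C(R)$ \emph{marginal feedback}.
Theorem~\ref{thm:main} will be deduced from the general case.

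\begin{theorem}[Self-correcting contests]\label{thm:contest}
Let $n\ge2$, let $P$ satisfy Assumption~\ref{ass:contest}, and let $u$ be any
feedback. Then $(P,u)$ is self-correcting if and only if there are
$\theta_i\in\R$ and $k_i>0$ such that, for all profiles $R,S,X,Y$,
\begin{equation}\label{eq:sign}
\sgn\bigl(P(X,Y)-P(R,S)\bigr)=\sgn\sum_{i=1}^n
\frac{u_i(R,S)\psi_{\theta_i}(X_i-R_i)-u_i(S,R)\psi_{\theta_i}(Y_i-S_i)}{k_i}.
\end{equation}
\end{theorem}

By \eqref{eq:shift}, this makes every level set of $P$ flat in the coordinates
$\psi_{\theta_i}(X_i),\psi_{\theta_i}(Y_i)$, and it ties the feedback to the
normal direction.

\subsection{Certificates}

Assume in this subsection that all entries of $u$ are positive. The \emph{type}
of a player is the pair $(R,\delta)$ of listed profile and error. A finite set of
types is regarded as a field with one player of each type. A \emph{certificate}
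for a field is an array $V=(V_i(A))$ with $\langle V,F_e\rangle\ge0$ for every
event. For players $A=(R,\delta)$ and $B=(S,\epsilon)$, this means
\begin{align}
\delta_i>\epsilon_i&\ \Longrightarrow\ V_i(A)\ge V_i(B),\label{eq:cert1}\\
P(R+\delta,S+\epsilon)>P(R,S)&\ \Longrightarrow\
\sum_iu_i(R,S)V_i(A)\ge\sum_iu_i(S,R)V_i(B).\label{eq:cert2}
\end{align}
Exchanging $A$ and $B$ gives the same implications with the inequalities
reversed. Put $O=(0,0)$, $O^\pm=(0,\pm\one)$, and $a_i=u_i(0,0)$. In a field
containing these types, define
\[
\nu(V)=\sum_ia_i\bigl(V_i(O^+)-V_i(O^-)\bigr).
\]
Each summand is nonnegative by \eqref{eq:cert1}. The next lemma shows that this
one number controls a certificate once enough players are present.

\begin{lemma}[Ladders]\label{lem:ladder}
For every $L>1$ there are a finite set of types $\Lambda_L$, containing $O$ and
$O^\pm$, and a constant $c_L$ with the following property. If $V$ is a
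certificate for a field containing $\Lambda_L$, then for every format $j$,
\[
|V_j(A)-V_j(B)|\le c_L\,\nu(V)
\]
whenever each of $A,B$ belongs to $\Lambda_L$ or has its $j$th error in $(-L,L)$.
\end{lemma}

\begin{proof}
Fix $j$ and choose $i\ne j$. Let $X^\pm(y)$ have $j$th coordinate $y$, $i$th
coordinate $\pm1/2$, and other coordinates zero. Then $P(X^+(y),X^-(y))>1/2$. By
compactness and uniform continuity, a fine enough grid $-L=y_0<\dots<y_m=L$ has
$P(X^+(y_k),X^-(y_{k+2}))>1/2$ for $0\le k\le m-2$. The $j$th ladder consists of
the types
\[
A_k=(0,X^+(y_k)),\qquad B_k=(0,X^-(y_{k+2})),\qquad 0\le k\le m-2.
\]
Let $\Lambda_L$ consist of the $n$ ladders, $O$, and $O^\pm$.

For $l\ne j$, the $l$th errors of $A_k$ and $B_k$ lie in $(-1,1)$. By
\eqref{eq:cert1}, their values of $V_l$ lie between $V_l(O^-)$ and $V_l(O^+)$.
Hence \eqref{eq:cert2} gives
\[
a_j\bigl(V_j(B_k)-V_j(A_k)\bigr)
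\le\sum_{l\ne j}a_l\bigl(V_l(A_k)-V_l(B_k)\bigr)\le\nu(V).
\]
Also $V_j(A_{k+1})\le V_j(B_k)$, since $y_{k+1}<y_{k+2}$. Summing gives
$V_j(B_{m-2})-V_j(A_0)\le(m-1)\nu(V)/a_j$. Every other player in question has
$j$th error in $(-L,L)$, so its value of $V_j$ lies between $V_j(A_0)$ and
$V_j(B_{m-2})$.
\end{proof}

Some linear combinations of the ratings may be conserved by every update. Let
\[
Z=\{\kappa\in\R^n:\langle\kappa,u(R,S)-u(S,R)\rangle=0\text{ for all }R,S\}.
\]
For a given field, let $H$ be the space of arrays $h$ with
$\sum_{A,i}\kappa_ih_i(A)=0$ for every $\kappa\in Z$. Then $g_e(\bR)\in H$ for
every event and every list.

\begin{proposition}[An alternative]\label{prop:alternative}
Suppose that $u$ is positive and that \eqref{eq:sign} holds for no choice of
$\theta_i$ and $k_i>0$. Then every field can be enlarged by finitely many
players, including $O^\pm$, so that the nonnegative combinations of the vectors
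$F_e$ fill $H$. In the enlarged field, the list is a false equilibrium of a
schedule with all $w_e>0$.
\end{proposition}

\begin{proof}
Suppose first that every finite set of types $\mathcal F$ containing $O,O^\pm$
has a certificate $V^{\mathcal F}$ with $\nu(V^{\mathcal F})=1$. Steps 1--3
derive \eqref{eq:sign} from this.

\step{Step 1: a limiting certificate.}
Order the sets $\mathcal F$ by inclusion, and fix an ultrafilter containing every
tail $\{\mathcal F:\mathcal F\supseteq\mathcal F_0\}$. For each type $A$,
Lemma~\ref{lem:ladder} bounds $V_i^{\mathcal F}(A)-V_i^{\mathcal F}(O)$ on a
tail. Let $W_i(A)\in\R$ be its limit along the ultrafilter. Then $\nu(W)=1$, and
$W$ satisfies \eqref{eq:cert1}. It also satisfies \eqref{eq:cert2} when $R=S$,
because the subtracted constants then cancel.

Put $\varphi_i(x)=W_i(0,x\one)$. These functions are nondecreasing, vanish at
zero, and are not all constant. If $P(X,Y)>1/2$, then
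$P(X-\eta\one,Y+\eta\one)>1/2$ for some $\eta>0$, and so
\[
\sum_ia_i\varphi_i(X_i)\ge\sum_ia_iW_i(0,X-\eta\one)
\ge\sum_ia_iW_i(0,Y+\eta\one)\ge\sum_ia_i\varphi_i(Y_i).
\]
Thus $(a_i\varphi_i)$ is a scale, and each $\varphi_i$ is continuous and strictly
increasing by Lemma~\ref{lem:scale}. By \eqref{eq:cert1},
$\varphi_i(\delta_i-\eta)\le W_i(R,\delta)\le\varphi_i(\delta_i+\eta)$ for all
$\eta>0$. Therefore $W_i(R,\delta)=\varphi_i(\delta_i)$ for every type.

\step{Step 2: arbitrary listed profiles.}
Fix $R,S$, and put
\begin{align*}
D(\delta,\epsilon)&=P(R+\delta,S+\epsilon)-P(R,S),\\
\ell(\delta,\epsilon)&=\sum_i\bigl(u_i(R,S)\varphi_i(\delta_i)
-u_i(S,R)\varphi_i(\epsilon_i)\bigr).
\end{align*}
Suppose $D(\delta,\epsilon)>0>D(\delta',\epsilon')$. Subtract the two
corresponding instances of \eqref{eq:cert2} for $V^{\mathcal F}$. Only
differences of values of each $V_i^{\mathcal F}$ remain, so we may pass to the
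limit. This gives $\ell(\delta,\epsilon)\ge\ell(\delta',\epsilon')$. Taking
$(\delta',\epsilon')=(-\eta\one,0)$ with $\eta\downarrow0$ shows that $D>0$
implies $\ell\ge0$. Similarly, $D<0$ implies $\ell\le0$. By (F1),
$\sgn D=\sgn\ell$.

\step{Step 3: the scales are exponential.}
Step 2 with $R=S=-r\one$ shows that the functions
$x\mapsto u_i(R,R)\varphi_i(x+r)$ form a scale. By Lemma~\ref{lem:scale},
$\varphi_i(x+r)$ is an affine function of $\varphi_i(x)$. Setting $x=0$
identifies its constant term as $\varphi_i(r)$. Lemma~\ref{lem:cauchy} now gives
$\varphi_i=\psi_{\theta_i}/k_i$ with $k_i>0$. Step 2 becomes \eqref{eq:sign},
contrary to hypothesis.

\step{Step 4: the enlarged field.}
Certificates form a cone on which $\nu\ge0$. Hence there is a finite set
$\mathcal F_0$, containing $O,O^\pm$, all of whose certificates have $\nu=0$. Add
$\mathcal F_0$ to the given field. Finitely many pairs $(R,S)$ suffice to define
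$Z$; for each of them, add the types $(R,\pm\one)$ and $(S,0)$. Finally add
$\Lambda_L$, with $L$ larger than every absolute error present so far.

A certificate $V$ for this field restricts to one for $\mathcal F_0$, so
$\nu(V)=0$. By Lemma~\ref{lem:ladder}, $V_i(A)=\kappa_i$ does not depend on $A$.
The contests of $(R,\one)$ and $(R,-\one)$ against $(S,0)$ have prediction errors
of opposite signs, so \eqref{eq:cert2} gives $\kappa\in Z$. Conversely, every
such array is a certificate. The dual of the cone generated by the $F_e$ is
therefore $H^\perp$. By Farkas' lemma, the cone is $H$.

In particular, $-\sum_eF_e$ is a nonnegative combination of the $F_e$. Thus
$\sum_ew_eF_e=0$ with all $w_e\ge1$. The games between $O^+$ and $O^-$ are
mispredicted, so this equilibrium is false.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:contest}]
Necessity follows from Lemma~\ref{lem:positive} and
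Proposition~\ref{prop:alternative}. Conversely, assume \eqref{eq:sign}. In any
field, put
\begin{equation}\label{eq:V}
V_i(A)=\psi_{\theta_i}(\delta_i^A)/k_i,\qquad D_e(\bR)=\langle V,F_e(\bR)\rangle.
\end{equation}
Then $\langle V,g_e\rangle$ has the sign of $p_e(\bT)-p_e(\bR)$. For a combined
contest this is \eqref{eq:sign}. For a game in format $i$, both have the sign of
$\delta_i^A-\delta_i^B$. Hence $D_e\ge0$, with equality exactly when $e$ is
predicted correctly. At an equilibrium $\sum_ew_eD_e=0$, so no scheduled event is
mispredicted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $C=M_{\theta,\lambda}$, then $P_C(X,Y)-P_C(R,S)$ has the sign of
$\psi_\theta(C(X)-C(R))-\psi_\theta(C(Y)-C(S))$. By \eqref{eq:key}, this equals
\begin{equation}\label{eq:linear}
\sum_i\bigl(\partial_iC(R)\psi_\theta(X_i-R_i)
-\partial_iC(S)\psi_\theta(Y_i-S_i)\bigr).
\end{equation}
Thus \eqref{eq:feedback} implies \eqref{eq:sign}, which proves sufficiency. Now
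suppose that $(P_C,u)$ is self-correcting, so that \eqref{eq:sign} holds.

\step{Step 1: the exponents agree.}
Put $\omega_i=u_i(0,0)/k_i$, $U(X)=\sum_i\omega_i\psi_{\theta_i}(X_i)$, and
$G(r)=U(r\one)$. Taking $R=S=0$ shows that $U$ and $C$ order profiles in the same
way, so $U=G\circ C$. Next fix $t$ and take $R=t\one$, $S=0$. By
\eqref{eq:shift}, there are positive vectors $b,b'$ such that
\[
C(X)-C(Y)=t\iff
\sum_ib_i\bigl(\psi_{\theta_i}(X_i)-\psi_{\theta_i}(t)\bigr)
=\sum_ib_i'\psi_{\theta_i}(Y_i).
\]
Set $Y=0$. The coordinates $\psi_{\theta_i}(X_i)$ range over an open box, in
which $\{C=t\}$ is a hyperplane section with normal $b$ and also with normal
$\omega$. Hence $b=\alpha\omega$ with $\alpha>0$. Setting $X=t\one$ similarly
gives $b'=\alpha'\omega$. Setting $X=(y+t)\one$ and $Y=y\one$ then gives
\[
G(y+t)=(\alpha'/\alpha)\,G(y)+G(t),
\]
where $\alpha'/\alpha$ depends only on $t$. By Lemma~\ref{lem:cauchy},
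$G'(r)=\sum_i\omega_ie^{\theta_ir}$ is a multiple of one exponential
$e^{\theta r}$. Since the $\omega_i$ are positive, every $\theta_i$ equals
$\theta$. Now $U=G\circ C$ says that $C=M_{\theta,\lambda}$ with $\lambda$
proportional to $\omega$.

\step{Step 2: the feedback.}
Fix $R,S$. The sums in \eqref{eq:sign} and \eqref{eq:linear} are linear forms in
the $2n$ variables $\psi_\theta(X_i-R_i),\psi_\theta(Y_i-S_i)$. They have the
same sign on a neighborhood of zero, so the first is a positive multiple of the
second. The same multiple applies to $u(R,S)$ and $u(S,R)$. This is
\eqref{eq:feedback} with symmetric $\mu$.

If $\sum_iu_i\equiv1$, the symmetry of $\mu$ makes $\sum_ik_i\partial_iC(R)$
independent of $R$. For $\theta\ne0$, the gradient ranges over the whole open
simplex. Hence the $k_i$ are equal and $u(R,S)=\nabla C(R)$.
\end{proof}

\section{Properties}\label{sec:properties}

\subsection{Convergence or capture}

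Assumption~\ref{ass:self} mentions only equilibria, but it governs the random
process too. At time $t$, a \emph{pairing policy} draws an event $e_t$, possibly
using the past. Given the past and $e_t$, the score $s_t\in[0,1]$ has mean
$p_{e_t}(\bT)$. The list becomes
\[
\bR_{t+1}=\bR_t+K_t\bigl(s_t-p_{e_t}(\bR_t)\bigr)g_{e_t}(\bR_t).
\]
A policy \emph{covers} a set of events $\mathcal E$ if it draws only from
$\mathcal E$ and each member always has conditional probability at least some
fixed positive number. Independent draws from a schedule cover its support.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $P$ satisfy Assumption~\ref{ass:contest}, and let $u$ be continuous, bounded,
and positive. Let $K_t>0$ be constants with $\sum_tK_t=\infty$ and
$\sum_tK_t^2<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $(P,u)$ is self-correcting. For every field, initial list, and
policy covering a set $\mathcal E$, the list $\bR_t$ converges almost surely to a
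list that predicts every event in $\mathcal E$ correctly.
\item Suppose $(P,u)$ is not self-correcting. Every field, with any listed and
true profiles, has a finite enlargement whose list $\bR^\circ$ is a false
equilibrium of a schedule using all events. Moreover, there is a policy covering
all events, depending only on $\bT$ and the current list, with the following
property. For every $\varepsilon>0$, if $|\bR_0-\bR^\circ|$ and $\sum_tK_t^2$ are
small enough, then with probability at least $1-\varepsilon$ the list converges
to a point within $\varepsilon$ of $\bR^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Ex_t$ for expectation given the past. We use the theorem of
\citet{RobbinsSiegmund1971}. It states that if $\xi_t,\zeta_t\ge0$ are adapted
and $\Ex_t\xi_{t+1}\le(1+\gamma_t)\xi_t-\zeta_t+\gamma_t$, with summable
constants $\gamma_t\ge0$, then almost surely $\xi_t$ has a finite limit and
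$\sum_t\zeta_t<\infty$.

\step{Step 1: a potential for (i).}
Take $\theta_i,k_i$ from Theorem~\ref{thm:contest}. Define
\[
h_\theta(x)=\int_0^x\psi_\theta(y)\,dy,\qquad
\Phi_{\bT}(\bR)=\sum_{A,i}h_{\theta_i}(T_i^A-R_i^A)/k_i.
\]
The function $h_\theta$ is convex, vanishes only at zero, and tends to infinity
at both ends of the line. Taylor's formula gives
\begin{equation}\label{eq:taylor}
h_\theta(x-z)\le h_\theta(x)-z\psi_\theta(x)+\tfrac12z^2e^{\theta x+|\theta z|}.
\end{equation}
Also $e^{\theta x}\le2+2\theta^2h_\theta(x)$, because $e^y\ge2y$. Each rating
moves by at most a constant times $K_t$. With $D_e$ as in \eqref{eq:V}, it
follows that for some $c,c'>0$,
\[
\Ex_t\Phi_{\bT}(\bR_{t+1})\le(1+c'K_t^2)\Phi_{\bT}(\bR_t)
-cK_t\sum_{e\in\mathcal E}D_e(\bR_t)+c'K_t^2.
\]
Almost surely, therefore, $\Phi_{\bT}(\bR_t)$ converges, $\bR_t$ is bounded, and
$\sum_tK_t\sum_{e\in\mathcal E}D_e(\bR_t)$ is finite.

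\step{Step 2: convergence.}
Let $\Gamma$ be the set of lists that predict all of $\mathcal E$ correctly.
Since $\sum_tK_t=\infty$ and the $D_e$ are continuous, some subsequence of
$\bR_t$ converges to a point $\bR^\infty\in\Gamma$. Every $\bT'\in\Gamma$ gives
the same expected scores on $\mathcal E$ as $\bT$, so Step 1 applies to
$\Phi_{\bT'}$ as well. Almost surely, $\Phi_{\bT'}(\bR_t)$ converges for all
$\bT'$ in a countable dense subset of $\Gamma$. By boundedness and uniform
continuity on compact sets, it converges for all $\bT'\in\Gamma$. For
$\bT'=\bR^\infty$ the limit is zero. Hence $\bR_t\to\bR^\infty$.

\step{Step 3: the policy in (ii).}
Take the enlarged field and its schedule $w^\circ$ from
Proposition~\ref{prop:alternative}. Let $\Pi$ be the orthogonal projection onto
$H$. The linear map $w\mapsto\sum_ew_eF_e(\bR)$ takes values in $H$, is
continuous in $\bR$, and is onto at $\bR^\circ$. Near $\bR^\circ$ it therefore
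has a right inverse $Q(\bR)$ that is continuous in $\bR$. Put
\[
w(\bR)=w^\circ-Q(\bR)\Bigl(\sum_ew_e^\circ F_e(\bR)+\Pi(\bR-\bR^\circ)\Bigr).
\]
Then $\sum_ew_e(\bR)F_e(\bR)=-\Pi(\bR-\bR^\circ)$ and $w(\bR^\circ)=w^\circ$.
Choose $\rho>0$ so that $w$ is defined and positive on the closed ball of radius
$2\rho$ about $\bR^\circ$. In this ball, draw events in proportion to $w(\bR)$.
Outside it, draw them uniformly.

\step{Step 4: capture.}
Write $\bR_t-\bR^\circ=x_t+y$ with $x_t\in H$ and $y\in H^\perp$. Updates lie in
$H$, so $y$ does not change. Assume $|\bR_0-\bR^\circ|\le\min(\rho,\varepsilon)$,
and let $\sigma$ be the first time that $|x_t|>\rho$. For $t<\sigma$,
\[
\Ex_t|x_{t+1}|^2\le|x_t|^2-cK_t|x_t|^2+c'K_t^2,
\]
with $c,c'>0$ independent of the $K$-factors. Hence
$|x_t|^2+c'\sum_{m\ge t}K_m^2$, stopped at $\sigma$, is a nonnegative
supermartingale. The maximal inequality gives
\[
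\Pr(\sigma<\infty)\le\Bigl(|x_0|^2+c'\sum_tK_t^2\Bigr)\Big/\rho^2.
\]
Apply the Robbins--Siegmund theorem to the stopped process. On
$\{\sigma=\infty\}$, almost surely $|x_t|$ converges and
$\sum_tK_t|x_t|^2<\infty$. Thus $x_t\to0$ and $\bR_t\to\bR^\circ+y$.
\end{proof}

\subsection{Constant $K$-factors and the common scale}

With a rating floor and ceiling, there is a finite-time guarantee for arbitrary
pairings.

\begin{proposition}[Prediction error]\label{prop:rate}
Use $M=M_{\theta,\lambda}$ with marginal feedback and a constant factor $K$.
Suppose the list has $N$ entries, all true and initial entries lie in a closed
interval of length $L$, and entries are clipped to that interval after each
update. For every pairing policy and every horizon $\tau$,
\[
\frac1\tau\sum_{t<\tau}\Ex\bigl(p_{e_t}(\bT)-p_{e_t}(\bR_t)\bigr)^2
\le\frac\beta4\,e^{|\theta|(2L+K)}\Bigl(\frac{NL^2}{2K\tau}+K\Bigr).
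\]
\end{proposition}

\begin{proof}
Use $\Phi_{\bT}$ with $\theta_i=\theta$ and $k_i=1$. Initially it is at most
$NL^2e^{|\theta|L}/2$, and clipping cannot increase it. For an event between $A$
and $B$, let $\Delta_A,\Delta_B\in[-L,L]$ be the errors of the two ratings
compared, whether single-format or combined. By \eqref{eq:key},
$\langle V,g_e\rangle=\psi_\theta(\Delta_A)-\psi_\theta(\Delta_B)$. The prediction
error $d$ has the sign of $\Delta_A-\Delta_B$, and
$|d|\le\beta|\Delta_A-\Delta_B|/4$. Hence $D_e\ge(4/\beta)e^{-|\theta|L}d^2$.
Since $|g_e|^2\le2$, inequality \eqref{eq:taylor} bounds the expected change of
$\Phi_{\bT}$, given the past and the event, by
\[
-\frac{4K}{\beta}e^{-|\theta|L}d^2+K^2e^{|\theta|(L+K)}.
\]
Sum over $t<\tau$ and use $\Phi_{\bT}\ge0$.
\end{proof}

Taking $K$ of order $\tau^{-1/2}$ gives an error of order $\tau^{-1/2}$.

\citet{Seven2026} takes the format ratings to be on a common scale already.
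Single-format games cannot ensure this, since each pool can be shifted without
changing their predictions. Rated combined contests can.

\begin{proposition}[Calibration of the pools]\label{prop:calibration}
Use $M=M_{\theta,\lambda}$ with $\theta\ne0$, and suppose the vectors
$(e^{\theta T_i^A})_{i\le n}$ of the players span $\R^n$. A list that predicts
all events correctly differs from $\bT$ by one constant, common to all players
and formats.
\end{proposition}

\begin{proof}
The single-format games give $R_i^A=T_i^A+\kappa_i$. The combined contests give
$M(R^A)=M(T^A)+c$ for all $A$. Thus
$\sum_i\lambda_i(e^{\theta\kappa_i}-e^{\theta c})e^{\theta T_i^A}=0$ for all $A$,
and spanning forces $\kappa_i=c$.
\end{proof}

\section{Comparisons}\label{sec:comparisons}

\subsection{Matches assembled from single-format games}

Suppose a match consists of independent single-format games, each decided by the
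rating difference in its format, under rules that do not consult the ratings. Its
expected score then depends only on $R-S$. An example is the random-format
lottery $\sum_i\pi_iE(R_i,S_i)$ discussed by \citet{Seven2026}.

\begin{proposition}[Difference contests]\label{prop:difference}
A monotone contest that depends only on $R-S$ admits self-correcting feedback if
and only if it is a function of $\sum_i\lambda_i(R_i-S_i)$ for some weights
$\lambda$. In particular, a lottery over $n\ge2$ formats with all $\pi_i>0$
admits none.
\end{proposition}

\begin{proof}
If $P$ has the stated form, then $u=\lambda$ satisfies \eqref{eq:sign} with
$\theta_i=0$ and $k_i=1$. Conversely, \eqref{eq:sign} at $R=S=0$ provides a scale
$(\omega_i\psi_{\theta_i})$. Since $P$ depends only on $R-S$, replacing
$\psi_{\theta_j}(x)$ by $\psi_{\theta_j}(x+1)$ for one index $j$ gives another
scale. The common factor in (F2) equals both $e^{\theta_j}$ and $1$, so
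$\theta_j=0$. Every level set of $P$ is now a whole hyperplane of $\R^{2n}$.
Distinct level sets are disjoint, so all are parallel to
$\{\sum_i\omega_i(R_i-S_i)=0\}$. This proves the first claim. For the lottery,
the ratio of the partial derivatives in $R_1$ and $R_2$ is not constant, so it
does not have this form.
\end{proof}

\subsection{The choice of exponent}

Self-correction does not determine $\theta$, and two natural further requirements
determine it differently. For two equal weights, the ratio of marginal
contributions is $e^{\theta(x-y)}$. Imposing Seven's marginal axiom at a single
pair $x\ne y$ therefore gives $\theta=\beta$, which is his rule. Requiring
instead that no points pass between format pools means $u(R,S)=u(S,R)$. By
\eqref{eq:feedback}, this holds exactly when $\nabla C$ is constant, that is,
when $\theta=0$.

Thus Seven's rule can be operated as an Elo rating, but only by moving points
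between pools. Sharing points according to the fixed weights $\lambda$ is not
self-correcting, and falls under Theorem~\ref{thm:dichotomy}(ii). In his
equal-weight example, Carlsen has profile $(2840,2832,2869)$ and expected score
$0.7084$ against Gukesh at $(2732,2692,2646)$. If Gukesh wins and $K=10$,
marginal feedback gives him $(2.95,2.34,1.80)$ points and takes
$(2.26,2.16,2.67)$ from Carlsen.

\subsection{Scope}

The results assume that scores follow the model at fixed true ratings. They make
no claim about misspecified models or about the likelihood of a finite sample.
Assumption~\ref{ass:self} ranges over all fields and schedules, so a system that
violates it may still work on a particular one. Finally,
Proposition~\ref{prop:difference} concerns rating a match by its overall score.
Games whose formats and results are recorded can always be rated one at a time.

\section{Application: rating individuals from team results}\label{sec:team}

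In \emph{team play}, each individual has one listed rating and one true rating.
A line-up is an ordered $n$-tuple of distinct individuals. The only events are
contests between disjoint line-ups, predicted by $P_C$ and rated by
\eqref{eq:update}. Equilibria and self-correction are defined as before. There
are no solo games, so \eqref{eq:cert1} is no longer available.

\begin{theorem}[Team ratings]\label{thm:team}
Let $n\ge2$, let $C$ be a combining rule, and let $u$ be positive. Team play is
self-correcting if and only if $C=M_{\theta,\lambda}$ for some $\theta,\lambda$
and
\[
u_i(R,S)=\mu(R,S)\,k(R_i)\,\partial_iC(R)
\]
for positive functions $k$ and $\mu$, with $\mu$ symmetric. If also
$\sum_iu_i\equiv1$, then $u$ is marginal feedback.
\end{theorem}

\begin{proof}
For sufficiency, give an individual with listed rating $r$ and true rating $x$
the value $V=\psi_\theta(x-r)/k(r)$. By \eqref{eq:linear},
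$\langle V,F_e\rangle>0$ for every mispredicted contest, which excludes false
equilibria. Now assume self-correction.

\step{Step 1: certificates.}
For a finite set $\Omega\subset\R$ containing $0$ and $\pm1$, take $2n$
individuals for each pair $(r,x)\in\Omega^2$ of listed and true ratings. No
nontrivial nonnegative combination of the vectors $F_e$ of mispredicted contests
vanishes. By Gordan's theorem, some $V$ has $\langle V,F_e\rangle>0$ for all of
them. Averaging over permutations of identical individuals makes $V$ a function
$V(r,x)$. For profiles in $\Omega^n$,
\begin{equation}\label{eq:teamcert}
P_C(X,Y)>P_C(R,S)\ \Longrightarrow\
\sum_iu_i(R,S)V(R_i,X_i)>\sum_iu_i(S,R)V(S_i,Y_i).
\end{equation}
Taking $R=S$, with $X,Y$ differing in one coordinate, shows that $V$ is strictly
increasing in $x$. Normalize by $V(0,1)-V(0,-1)=1$.

Fix $r$ and $L$, and let $R=(r,0,\dots,0)$. Choose a grid $-L=y_0<\dots<y_m=L$
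with $C(y_l,1,0,\dots,0)>C(y_{l+1},-1,0,\dots,0)$ for all $l$. Once $\Omega$
contains $r$ and the grid, \eqref{eq:teamcert} with $S=R$ gives
\[
V(r,y_{l+1})-V(r,y_l)\le u_2(R,R)/u_1(R,R).
\]
Hence each difference $V(r,x)-V(r,r)$ is bounded for all large $\Omega$. Let
$W(r,x)$ be its limit along an ultrafilter containing all tails.

\step{Step 2: the limit.}
For every $R$, the functions $u_i(R,R)W(R_i,\cdot)$ form a scale unless all are
constant. At $R=0$ they form one by the normalization. By Lemma~\ref{lem:scale},
$\varphi=W(0,\cdot)$ is continuous and strictly increasing, and
\[
\varphi(C(X))=\sum_i\lambda_i\varphi(X_i),
\]
with $\lambda$ proportional to $u(0,0)$. At $R=(r,0,\dots,0)$ they also form a
scale, because the second is a multiple of $\varphi$. Hence $W(r,x)$ equals
$\varphi(x)-\varphi(r)$ times a positive function of $r$. Now subtract two
instances of \eqref{eq:teamcert} with the same $R,S$ and opposite prediction
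errors, pass to the limit, and apply (F1), exactly as in Step 2 of
Proposition~\ref{prop:alternative}. This gives
\begin{equation}\label{eq:teamsign}
\sgn\bigl(P_C(X,Y)-P_C(R,S)\bigr)
=\sgn\sum_i\bigl(u_i(R,S)W(R_i,X_i)-u_i(S,R)W(S_i,Y_i)\bigr).
\end{equation}

\step{Step 3: the rule and the feedback.}
Take $R=t\one$, $S=0$, $X=(y+t)\one$, and $Y=y\one$. The left side of
\eqref{eq:teamsign} is zero, so $\varphi(y+t)-\varphi(t)=\alpha(t)\varphi(y)$ for
some function $\alpha$. By Lemma~\ref{lem:cauchy}, $\varphi$ is a multiple of
some $\psi_\theta$. Thus $C=M_{\theta,\lambda}$, and by \eqref{eq:shift},
$W(r,x)=\psi_\theta(x-r)/k(r)$ with $k>0$. Comparing the linear forms in
\eqref{eq:teamsign} and \eqref{eq:linear} gives the formula for $u$. If
$\sum_iu_i\equiv1$, then $\sum_ik(R_i)\partial_iC(R)$ is constant, by the symmetry
of $\mu$. Taking $R=r\one$ shows that $k$ is constant, so $u(R,S)=\nabla C(R)$.
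\end{proof}

In particular, dividing a team's points equally, $u_i=1/n$, is self-correcting
only when the team rating is the plain average. For power means with marginal
feedback, Theorem~\ref{thm:dichotomy}(i) and Proposition~\ref{prop:rate} hold in
team play with the same proofs, since \eqref{eq:key} does not depend on who owns
the $n$ ratings. This includes the summed-strength model of \citet{HWL2006} for
teams of equal size.

\appendix

\section{Stable false equilibria on fixed schedules}\label{app:stable}

The policy in Theorem~\ref{thm:dichotomy}(ii) reacts to the current list. One
might hope that on a fixed schedule all false equilibria are harmless saddle
points. They are not. For a differentiable rule $C$, consider the excess expected
log-loss
\[
\mathcal L(\bR)=\sum_ew_e\,\mathrm{KL}\bigl(p_e(\bT)\,\|\,p_e(\bR)\bigr),
\]
where $\mathrm{KL}$ is binary relative entropy. Its global minimum is
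$\mathcal L(\bT)=0$. Under marginal feedback,
$\nabla\mathcal L=-\beta\sum_ew_eF_e$.

\begin{theorem}[Spurious minima]\label{thm:stable}
Let $n\ge2$, and let $C$ be a continuously differentiable combining rule with
positive partial derivatives and $C(R+t\one)=C(R)+t$. If $C$ is not a power mean,
then in team play there are a field and a schedule with all $w_e>0$ for which
$\mathcal L$ has a local minimum that is not global. If $C$ is also symmetric,
the same holds in the multi-format system of Section~\ref{sec:model}.
\end{theorem}

\begin{proof}
The partial derivatives of $C$ sum to one. A \emph{relation} is a triple
$(R,\delta,c)$ with $c=C(R+\delta)-C(R)$. We attach to it the linear equation
\begin{equation}\label{eq:relation}
v(c)=\sum_i\partial_iC(R)\,v(\delta_i)
\end{equation}
in an unknown function $v$. Constants solve all these equations. Since $C$ is not
linear, some $\partial_jC$ is not constant. Let $\iota$ be the $j$th unit vector,
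and put $\Delta(R)=C(R+\iota)-C(R)$. The range $J$ of $\Delta$ is an interval in
$(0,1)$. For each $c\in J$, fix a \emph{defining relation} $(R^c,\iota,c)$. Set
$v(0)=0$, $v(1)=1$, and $v(c)=\partial_jC(R^c)$.

\step{Step 1: some relation fails for $v$.}
Consider the relations with $\delta=\iota$ or $\delta\in J^n$. They all have
$c\in J$, since in the second case $\min_i\delta_i\le c\le\max_i\delta_i$.
Suppose that $v$ satisfies all of them. Then $v\circ\Delta=\partial_jC$, so $v$ is
not constant on $J$. Every compact subinterval of $J$ lies in the image under
$\Delta$ of a line segment, and $\Delta$ is a quotient map from that segment onto
its image. Hence $v$ is continuous on $J$. With $\lambda=\nabla C(0)$, the case
$R=0$ reads
\begin{equation}\label{eq:local}
v(C(\delta))=\sum_i\lambda_iv(\delta_i),\qquad\delta\in J^n.
\end{equation}

We claim that $v$ is injective on $J$. Suppose a level set $\Sigma\subset J$ has
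two points. By \eqref{eq:local}, any two distinct points $c,c'$ of $\Sigma$ have
the point $C(c,c',\dots,c')$ of $\Sigma$ strictly between them. Being closed in
$J$, the set $\Sigma$ is thus an interval; let $m$ be an interior point. As
$\Sigma\ne J$, there are points $z\in J\setminus\Sigma$ arbitrarily close to an
endpoint of $\Sigma$. When $z$ is close enough, $C(z,m,\dots,m)\in\Sigma$. Then
\eqref{eq:local} gives $z\in\Sigma$, a contradiction.

So $v$ is strictly monotone on $J$. Fix an interior point $x_0$ of $J$. By
\eqref{eq:local} and translation equivariance, $\sum_i\lambda_iv(\delta_i+r)$ and
$\sum_i\lambda_iv(\delta_i)$ order a small cube about $x_0\one$ in the same way
for all small $r$. By (F2), Lemma~\ref{lem:cauchy}, and \eqref{eq:shift}, $v$ is
a nonconstant affine function of some $\psi_\theta$ on an open interval
$I\subset J$. Equation \eqref{eq:relation} now gives, for every $R$ and every
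$\delta\in I^n$,
\[
C(R+\delta)=C(R)+\psi_\theta^{-1}\Bigl(\sum_i\partial_iC(R)\psi_\theta(\delta_i)\Bigr).
\]
Thus $C$ is real analytic on every translate of $I^n$, hence on $\R^n$. It equals
$M_{\theta,\lambda}$ on $I^n$, hence everywhere. This contradicts the hypothesis.

\step{Step 2: a finite system with only constant solutions.}
Take a relation that fails in Step 1. Let $\Omega$ consist of $0$, $1$, and the
values $c,\delta_1,\dots,\delta_n$ of that relation. Add the defining relations
of the points of $\Omega\cap J$. Their solutions on $\Omega$ are the functions
$\gamma+\alpha v$, and the failing relation forces $\alpha=0$.

\step{Step 3: the field.}
We construct a list $\bR^\circ$ and a set $\mathcal E_0$ of correctly predicted
events such that only constant arrays $V$ are orthogonal to all
$g_e(\bR^\circ)$, $e\in\mathcal E_0$.

In team play, form for each $c\in\Omega$ a group of individuals with error $c$,
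including $2n+1$ who are listed at zero. For each relation $(R,\delta,c)$ of
Step 2 and each $i$, add to group $\delta_i$ a new individual listed at $R_i$.
Let $\mathcal E_0$ contain the contest of these $n$ individuals against $n$
original members of group $c$, and also all contests within groups. All are
predicted correctly. Let $V$ be orthogonal to their vectors $g_e$. Comparing two
contests that differ by one substitution shows that $V$ takes a common value
$\tilde v(c)$ on the original members of group $c$. A contest involving one added
member and $2n-1$ original ones gives that member the same value. The remaining
contests say that $\tilde v$ solves the system of Step 2. Hence $V$ is constant.

In the multi-format system with symmetric $C$, the differences
$\nabla C(R)-\nabla C(S)$ span a nonzero permutation-invariant subspace of
$\one^\perp$, and hence all of $\one^\perp$. Let group $c$ consist of finitely
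many players with error $c\one$ whose gradient differences span $\one^\perp$. Put
all events within groups in $\mathcal E_0$. The single-format games make $V_i$
constant on each group, and the combined contests make that constant a number
$\tilde v(c)$ independent of $i$. For each relation, add a player of type
$(R,\delta)$. This player meets a member of group $\delta_i$ in format $i$, and a
member of group $c$ in a combined contest. Again all these events are predicted
correctly, $\tilde v$ solves the system of Step 2, and $V$ is constant.

\step{Step 4: the schedule.}
The loss is unchanged by adding a constant to all ratings, so we work in the
hyperplane of lists with the same total as $\bR^\circ$. On it, Step 3 shows that
$\bR\mapsto(p_e(\bR))_{e\in\mathcal E_0}$ has injective derivative at
$\bR^\circ$. The loss with unit weights on $\mathcal E_0$ is therefore zero at
$\bR^\circ$ and positive on every small enough sphere about it. Choose such a
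sphere so that some contest between groups $0$ and $1$ is mispredicted throughout
the enclosed ball. Now give all other events a small positive weight. The loss
$\mathcal L$ is still larger everywhere on the sphere than at its center, so it
has a local minimum inside. At that point $\mathcal L>0=\mathcal L(\bT)$.
\end{proof}

For power means, by contrast, Theorems~\ref{thm:main} and~\ref{thm:team} show
that every critical point of $\mathcal L$ is a global minimum.

\end{document}
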